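# Selection of Ridge Parameters without Excess Degrees of Freedom in Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized ridge regression (GRR), the usual model selection criteria determine all the ridge parameters through one threshold. A theorem of Yanagihara shows that selecting this threshold by generalized cross-validation (GCV) adds nothing to the degrees of freedom. We ask how well a threshold with this property can predict. The errors are normal, the design has rank $m$, and there are $\nu\ge1$ residual degrees of freedom. Performance is measured by the regret against the best fixed threshold.

We show that a continuous threshold that almost surely has no ties with the squared components has the property if and only if it ignores the magnitudes of the retained components. As $m\to\infty$ with $\nu\ge(\log m)^3$, the minimax regret of all thresholds that ignore these magnitudes is $\{4/e+o(1)\}m(\log\log m)^2/\log m$. We then construct a threshold outside this class that still adds exactly no degrees of freedom. Its regret is $O(m^{1/2}(\log m)^{3/2})$ as $m\to\infty$ with $\nu\ge m/(\log m)^2$.

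**Key words:** Excess optimism, Generalized degrees of freedom, Generalized ridge regression, Minimax regret, Nonnegative garrote, Stein's unbiased risk estimate.

**MSC 2020 subject classifications:** Primary 62J07, Secondary 62C20.

## 1. Introduction

Consider the normal linear regression model

$$
\boldsymbol y=\mu\boldsymbol 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N_n(\boldsymbol 0_n,\sigma^2\boldsymbol I_n),
$$

where $\boldsymbol X$ is a fixed $n\times k$ matrix with centered columns and rank $m\ge2$. We assume throughout that $\nu=n-m-1\ge1$.

The generalized ridge regression (GRR) of Hoerl and Kennard (1970) gives each principal component its own ridge parameter. For a broad class of model selection criteria, the optimal parameters are determined by a single threshold (Ohishi *et al.*, 2020). Components below the threshold are discarded, and the others are retained and shrunk. The result is the nonnegative garrote of Breiman (1995), applied to the principal components.

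Yanagihara (2013) found the threshold selected by generalized cross-validation (GCV) in closed form. His Theorem 4 gives an unbiased estimator of the generalized degrees of freedom (GDF; Ye, 1998) of the optimized fit. That estimator is exactly the one that would be used for a threshold fixed in advance. Thus the selection costs no degrees of freedom, and Stein's unbiased risk estimate (SURE) remains unbiased after it. We call a selection rule with this property *free*.

Selection is not usually free. Tibshirani and Rosset (2019) call its cost the excess degrees of freedom, and they study this cost for minimizers of SURE (see also Cauchois *et al.*, 2021). Such minimizers predict almost as well as the best fixed threshold (Donoho & Johnstone, 1995; Cai & Zhou, 2009). The GCV threshold does not: its risk can exceed that of the best fixed threshold by a constant multiple of $m$. Another known free rule, for soft thresholding, keeps a prescribed number of components (Efron *et al.*, 2004), so it does not adapt that number to the signal. We know of no earlier free rule for GRR whose regret is uniformly $o(m)$.

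In this paper, we study how far the GCV threshold can be improved while its GDF formula is kept. Among continuous rules without ties, the free rules are exactly those that ignore the magnitudes of the retained components. We find the minimax regret of rules that ignore these magnitudes, including its constant, when $\nu\ge(\log m)^3$. It is within a logarithmic factor of $m$. We then give a free rule that does use these magnitudes, and whose regret is $O(m^{1/2}(\log m)^{3/2})$ when $\nu\ge m/(\log m)^2$. Up to logarithmic factors, this is the bound that the uniform deviation argument of Donoho and Johnstone (1995) gives for a minimizer of SURE.

Section 2 contains definitions and three lemmas. Section 3 gives conditions for a rule to be free and states the minimax result. Section 4 presents the new rule. All proofs are collected in the Appendix.

## 2. Preliminaries

Let $d_1,\dots,d_m$ be the positive eigenvalues of $\boldsymbol X'\boldsymbol X$, with orthonormal eigenvectors $\boldsymbol q_1,\dots,\boldsymbol q_m$. Put $\boldsymbol p_j=d_j^{-1/2}\boldsymbol X\boldsymbol q_j$, $z_j=\boldsymbol p_j'\boldsymbol y$ and $u_j=z_j^2$. Let $t_1\le\dots\le t_m$ be the ordered $u_j$, and let $t_0=0$. Then $\boldsymbol z\sim N_m(\boldsymbol\zeta,\sigma^2\boldsymbol I_m)$, where $\boldsymbol\zeta$ ranges over $\mathbb R^m$. The residual mean square $s_0^2\sim\sigma^2\chi^2_\nu/\nu$ is independent of $\boldsymbol z$.

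A threshold $\lambda\ge0$ gives the ridge parameter $d_j\lambda/(u_j-\lambda)$ if $u_j>\lambda$, and $\infty$ otherwise. The predictor and the usual estimator of its GDF are

$$
\hat{\boldsymbol y}_\lambda=\bar y\boldsymbol 1_n+\sum_{j=1}^m v_jz_j\boldsymbol p_j,\qquad
\hat\gamma(\lambda)=1+\sum_{j:\,u_j>\lambda}\Big(1+\frac{\lambda}{u_j}\Big),
$$

where $v_j=(1-\lambda/u_j)I(u_j>\lambda)$. A *rule* is a measurable function $\hat\lambda(\boldsymbol z,s_0^2)$ with values in $[0,\infty)$. Its risk and regret are

$$
R(\hat\lambda)=\sigma^{-2}E\|\hat{\boldsymbol y}_{\hat\lambda}-E\boldsymbol y\|^2,\qquad
\mathrm{Reg}(\hat\lambda)=R(\hat\lambda)-\inf_{\lambda\ge0}R(\lambda).
$$

**Definition.** A rule is

1. *free* if $E\hat\gamma(\hat\lambda)=\sigma^{-2}\mathrm{tr}\,\mathrm{Cov}(\hat{\boldsymbol y}_{\hat\lambda},\boldsymbol y)$ for all parameter values;
2. *censored* if its value $h$ is unchanged when the $z_j$ with $u_j>h$ are replaced by any numbers that have the same signs and whose squares exceed $h$;
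3. *impartial* if, for every $h>0$, the indicator $I(\hat\lambda\le h)$ is unchanged when a common constant is added to all the $u_j>h$, provided that they remain above $h$ and the signs are kept.

Every censored rule is impartial. The GCV threshold, written $s_{a_*}^2$ by Yanagihara (2013), is the unique root $h$ of

$$
\nu(s_0^2-h)=\sum_{j=1}^m(h-u_j)_+ .
$$

It is therefore censored, as is the $C_p$ threshold $s_0^2$.

We next describe the risk when $\sigma=1$. Put $w(h)=h^2+2h$. The SURE of the threshold $h$ is

$$
U(h)=\sum_{j=1}^m(1-v_j)^2u_j+2\{\hat\gamma(h)-1\}-m
=\sum_{u_j\le h}(u_j-1)+\sum_{u_j>h}\Big\{1+\frac{w(h)}{u_j}\Big\}. \tag{2.1}
$$

Expanding the squared error shows that every free rule satisfies $R(\hat\lambda)=1+EU(\hat\lambda)$.

Let $f_0$ be the $\chi_1^2$ density, let $a_N=(2N-1)!!$ with $a_0=1$, and let $p_N(x)=e^{-x}x^N/N!$. The $\chi^2_{2N+1}$ density is $f_N(u)=f_0(u)u^N/a_N$. The average density of the $u_j$ is

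$$
f=\sum_{N\ge0}\pi_Nf_N,\qquad \pi_N=\frac1m\sum_{j=1}^mp_N(\zeta_j^2/2).
$$

Write $F$ for its distribution function, and $\hat F$ for the empirical distribution function of the $u_j$. Put $r(h)=EU(h)/m$. Differentiation gives

$$
r'(h)=2(1+h)\Delta(h),\qquad \Delta(h)=J(h)-\frac{2f(h)}{1+h},\qquad J(h)=\int_h^\infty\frac{f(u)}u\,du. \tag{2.2}
$$

Let $\Delta_N$ denote $\Delta$ with $f_N$ in place of $f$, and define

$$
D(h)=\int_h^\infty\frac{2f_0(t)}{(1+t)^2}\,dt .
$$

Then $D(h+x)\le e^{-x/2}D(h)$ for $x\ge0$. The first lemma, proved in Appendix A, implies that $r$ is quasi-convex. For soft thresholding, quasi-convexity was shown by Mousavi *et al.* (2018).

**Lemma 1.**

(1) *We have $\Delta_0=-D$. If $\Gamma=\sum_N\rho_N\Delta_N+B$, where $\rho_N\ge0$, $\sum_N\rho_N\le1$ and $B\ge0$, then $\Gamma/D$ is nondecreasing and at least $-1$.*

(2) *If $\Delta(\tau)<0$, then $f(t)/\{(1+t)f_0(t)\}$ is nonincreasing on $(0,\tau]$.*

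(3) *If $\Delta(\tau)\ge-x$ with $x\ge0$, then $\Delta(h)\ge-x$ and $r(\tau)-r(h)\le4x(\tau+3)$ for all $h\ge\tau$.*

(4) *For all $h>0$, $-4f(h)\le r'(h)\le2+2h^{-1/2}$.*

The next two lemmas, proved in Appendix B, reduce regret bounds to bounds on $r(\hat\lambda)$ with known variance. We put $\epsilon=2(\log m/m)^{1/2}$ and use $C$ for absolute constants.

**Lemma 2.** *We have $P(\|\hat F-F\|_\infty>\epsilon)\le2/m$. For $H\ge1$,*

$$
E\sup_{h\le H}|U(h)-mr(h)|\le CH(m\log m)^{1/2}.
$$

**Lemma 3.** *Let $H\ge1$, and let $\hat\lambda_1(\boldsymbol z)\le H$ be a free rule. Suppose that $Er(\hat\lambda_1)-\inf r\le\mathcal B$ for all $\boldsymbol\zeta$ when $\sigma=1$. For $\nu\ge\log m$, put*

$$
\hat\lambda=\tilde\sigma^2\hat\lambda_1(\boldsymbol z/\tilde\sigma),\qquad
\tilde\sigma^2=\frac{s_0^2}{1+12(\log m/\nu)^{1/2}}. \tag{2.3}
$$

*Then $\hat\lambda$ is free, and it is censored or impartial whenever $\hat\lambda_1$ is. Moreover,*

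$$
\sup_{\boldsymbol\beta,\sigma}\mathrm{Reg}(\hat\lambda)\le m\mathcal B+C\{H(m\log m)^{1/2}+m(\log m/\nu)^{1/2}\}.
$$

## 3. Main Results

### 3.1. Rules without Excess Degrees of Freedom

Our first theorem extends the GDF formula of Yanagihara (2013) to a class of rules that need not be continuous (see Appendix C).

**Theorem 1.** *Every impartial rule is free.*

We say that a rule *has no ties* if $P(\hat\lambda=u_j\text{ for some }j)=0$. The GCV and $C_p$ thresholds are continuous and have no ties. For such rules there is a strong converse (see Appendix D).

**Theorem 2.** *A continuous rule with no ties is free if and only if it is censored.*

### 3.2. Minimax Regret of Censored Rules

Let $r_*$ denote $r$ at $\boldsymbol\zeta=\boldsymbol 0_m$. It decreases from 1 to 0. The GCV and $C_p$ thresholds are at most $s_0^2$, and $P(s_0^2\le\sigma^2)\ge1/2$. Hence their regret at $\boldsymbol\beta=\boldsymbol 0_k$ is at least $mr_*(1)/2$, which is about $m/6$. The following theorem shows exactly how much better a censored rule can be (see Appendix E).

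**Theorem 3.** *As $m\to\infty$ with $\nu\ge(\log m)^3$,*

$$
\inf_{\hat\lambda\ \mathrm{censored}}\ \sup_{\boldsymbol\beta,\sigma}\mathrm{Reg}(\hat\lambda)
=\Big\{\frac4e+o(1)\Big\}\frac{m(\log\log m)^2}{\log m}.
$$

*The lower bound holds for all $\nu\ge1$, even if $\sigma^2$ is known. In particular, it holds for every continuous free rule with no ties.*

The proof uses moment matching and polynomial approximation, in the manner of Cai and Low (2011) and Wu and Yang (2019). It rests on the fact that the discarded components reveal the signal distribution only up to $\zeta_j^2/\sigma^2\approx2\log m/\log\log m$. Larger signals still affect the best threshold, through their shrinkage bias.

## 4. A Free Rule That Uses the Retained Components

### 4.1. A Two-Sided Search

We search the ordered values from both ends. At each step, $t_1,\dots,t_a$ and the differences $t_j-t_b$ $(j>b)$ are known, while the spacings between $t_a$ and $t_b$ are hidden. No part of a spacing is examined before it has been assigned to one side of the threshold. This resembles the masking of Lei and Fithian (2018) in multiple testing, and the impartial selection of Holzman and Moulin (2013), from which we take the name.

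Define $W(t)=\frac12\int_0^t(1+x)f_0(x)\,dx$ and $\eta=40\epsilon$. On the null set where the $u_j$ are not distinct and positive, put $\hat\lambda_1=0$. Otherwise, start from $\alpha=0$ and $b=m$, and repeat the following steps.

**Step 1.** Put $a=\#\{j:u_j\le\alpha\}$. If $a=b$, stop and return $\hat\lambda_1=\alpha$.

**Step 2.** Find the unique $\bar t>\alpha$ satisfying

$$
\frac1{f_0(\bar t)}\Big\{\eta+\frac1m\sum_{j>b}\frac1{\bar t+t_j-t_b}\Big\}
=\frac{b-a}{m\{W(\bar t)-W(\alpha)\}}, \tag{4.1}
$$

and call the common value $\phi$.

**Step 3.** Compute

$$
T_*=\max_{0\le i\le a}\Big[\phi\{W(\alpha)-W(t_i)\}-\frac{a-i}m\Big].
$$

If $T_*\le10\epsilon$, replace $\alpha$ by $\min(\alpha+1/m,t_{a+1})$. Otherwise, replace $b$ by $b-1$.

Step 2 fills the hidden range with the density that makes the penalized risk $r+\eta w$ constant there. Step 3 then tests whether the risk has begun to increase at $\alpha$. The filled-in values may be far from the true ones, but a comparison principle shows that the decision is safe. This gives the following theorem (see Appendix F).

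**Theorem 4.** *The search stops after $O(m\log m)$ iterations. If $\nu\ge\log m$, the rule $\hat\lambda$ obtained from it by (2.3) is impartial, hence free, and*

$$
\sup_{\boldsymbol\beta,\sigma}\mathrm{Reg}(\hat\lambda)\le C\{m^{1/2}(\log m)^{3/2}+m(\log m/\nu)^{1/2}\}.
$$

We do not claim that this rate is optimal among free rules. The constants in the search were chosen for the proof and not for use in small samples.

### 4.2. Comparison with Ordinary Ridge Regression

Theorem 4 has no counterpart for a single ridge parameter when $d_1=\dots=d_m$. In that case $\boldsymbol\zeta$ is estimated by $v\boldsymbol z$, where $v=v(\boldsymbol z,s_0^2)\in[0,1]$, and the usual GDF estimator is $1+mv$. If this estimator is unbiased, the argument leading to (D.1) below gives $\sum_jz_j\partial v/\partial z_j=0$. Thus $v$ does not depend on $\|\boldsymbol z\|$.

For $\sigma=1$ and the prior $\boldsymbol\zeta\sim N_m(\boldsymbol 0_m,\tau^2\boldsymbol I_m)$, the Bayes risk is then at least $m(1+\tau^2)E\{v-\tau^2/(1+\tau^2)\}^2$. This diverges as $\tau\to\infty$ unless $v=1$ almost surely. Hence, for such designs, the only free ridge rule with bounded risk is least squares.

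## Appendix

### A. Proof of Lemma 1

Write $\sum_N\rho_Nf_N=f_0L$, so that $L$ is a power series with nonnegative coefficients. Put $M(t)=L(t)-(1+t)L'(t)$. Then $M'=-(1+t)L''\le0$ and $M(0)\le1$. Since $f_0'=-(1+t)f_0/(2t)$, differentiation gives $\Gamma'=2f_0M/(1+t)^2$. Also $\Gamma(\infty)=B$. Therefore

$$
\Gamma(h)=B-\int_h^\infty\frac{2f_0(t)}{(1+t)^2}M(t)\,dt .
$$

Thus $(B-\Gamma)/D$ is a weighted average of $M$ over $(h,\infty)$. It is nonincreasing and at most 1, which proves (1).

Now take $\Gamma=\Delta$. If $\Delta(\tau)<0$, then $M>0$ on $(0,\tau]$. Part (2) follows because $\{L/(1+t)\}'=-M/(1+t)^2$.

Under the assumption of (3), part (1) gives $\Delta(\tau+y)\ge-xe^{-y/2}$ for $y\ge0$. Integrating (2.2) proves (3).

Finally, $f(u)\le(2\pi u)^{-1/2}$ implies $0\le J(h)\le\min(h^{-1/2},h^{-1})$. This proves (4).

### B. Proofs of Lemmas 2 and 3

Apply Hoeffding's inequality, with deviation $\epsilon/2$, at the points where $F=1/m,\dots,(m-1)/m$. Since $1/m\le\epsilon/2$, monotonicity gives the first assertion of Lemma 2. As a function of $u_j$, a summand on the right side of (2.1) has total variation at most $2h+6$. Hence $|U(h)-mr(h)|\le m(2h+6)\|\hat F-F\|_\infty$, which gives the second assertion.

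For Lemma 3, note that all three properties in the Definition are preserved by a fixed rescaling. The first assertion follows by conditioning on $s_0^2$.

By scale equivariance we may take $\sigma=1$. Fix $h$ and condition on $\tilde\sigma=s$. Put

$$
U_s(\lambda)=\sum_j(1-v_j)^2u_j+s^2[2\{\hat\gamma(\lambda)-1\}-m].
$$

Suppose first that $s\le1$. Since $0\le\hat\gamma-1\le2m$,

$$
U(\hat\lambda)-U(h)\le U_s(\hat\lambda)-U_s(h)+4m(1-s^2).
$$

We can represent $\boldsymbol z$ as a random mean vector plus independent $N_m(\boldsymbol 0_m,s^2\boldsymbol I_m)$ noise. Conditionally on that mean vector, the hypothesis and Lemma 2 bound the expectation of $U_s(\hat\lambda)-U_s(h)$ by $m\mathcal B+CH(m\log m)^{1/2}$. Moreover, $E(1-\tilde\sigma^2)_+\le C(\log m/\nu)^{1/2}$.

If $s>1$, we use $U(\hat\lambda)\le m(Hs^2+3)$ and $r(h)\ge0$. Laurent and Massart (2000) give $P(\chi_\nu^2\ge\nu+2\sqrt{\nu x}+2x)\le e^{-x}$. Taking $x=4\log m$ yields $P(\tilde\sigma>1)\le m^{-4}$. By the Cauchy–Schwarz inequality, this case contributes at most $CH/m$. Lemma 3 follows.

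### C. Proof of Theorem 1

Condition on $s_0^2$ and rescale so that $\sigma=1$. Since $\hat\gamma-1=2\#\{j:u_j>\hat\lambda\}-\sum_jv_j$, we must show that

$$
E\sum_j\{(z_j-\zeta_j)v_jz_j+v_j\}=2E\,\#\{j:u_j>\hat\lambda\}. \tag{C.1}
$$

Fix the signs of the $z_j$ and the ordering of the $u_j$, and let $p$ be the density of $\boldsymbol u$ on this region. We have

$$
\frac{\partial\log p}{\partial u_j}=-\frac{z_j-\zeta_j}{2z_j}-\frac1{2u_j}.
$$

Hence the region contributes $-2\int\sum_j(u_j-\hat\lambda)_+(\partial p/\partial u_j)\,d\boldsymbol u$ to the left side of (C.1).

Use the spacings $g_i=t_{i+1}-t_i$ $(0\le i<m)$ as coordinates. They range over $(0,\infty)^m$, and $\partial/\partial g_i=\sum_{j>i}\partial/\partial t_j$. Let $\Lambda_i$ be the length of $(t_i,t_{i+1})\cap[\hat\lambda,\infty)$. Since $(t_j-\hat\lambda)_+=\sum_{i<j}\Lambda_i$,

$$
\sum_j(u_j-\hat\lambda)_+\frac{\partial p}{\partial u_j}=\sum_i\Lambda_i\frac{\partial p}{\partial g_i}.
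$$

Each term on the right is dominated by the integrable function $\sum_ju_j|\partial p/\partial u_j|$.

Fix all the spacings except $g_i$. By impartiality, for $x>0$ the indicator $I(\hat\lambda\le t_i+x)$ is the same for all $g_i>x$. It is nondecreasing in $x$. Therefore $\Lambda_i=(g_i-c_i)_+$, where $c_i\in[0,\infty]$ does not depend on $g_i$. The product $\Lambda_ip$ vanishes as $g_i\to0$ and as $g_i\to\infty$. Integration by parts gives

$$
-\int\Lambda_i\frac{\partial p}{\partial g_i}\,dg_i=\int I(\Lambda_i>0)\,p\,dg_i=\int I(t_{i+1}>\hat\lambda)\,p\,dg_i .
$$

Integrating over the other spacings, and summing over $i$ and over the regions, proves (C.1).

### D. Proof of Theorem 2

Censored rules are free by Theorem 1. Conversely, let $\hat\lambda$ be free, and put $S=\nu s_0^2$. Freeness means that

$$
\int\Big\{\sum_jv_jz_j\frac{\partial\varphi}{\partial z_j}+(\hat\gamma-1)\varphi\Big\}S^{\nu/2-1}\,d\boldsymbol z\,dS=0
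$$

for all $\varphi=\exp\{\boldsymbol x'\boldsymbol z-y(\|\boldsymbol z\|^2+S)\}$ with $\boldsymbol x\in\mathbb R^m$ and $y>0$. Since $v_j$ and $\hat\gamma$ are bounded, the identity extends analytically to imaginary $\boldsymbol x$ and to $\mathrm{Re}\,y=1$. Fourier inversion in the variables $(\boldsymbol z,\|\boldsymbol z\|^2+S)$ extends it to all smooth $\varphi$ with compact support in $\mathbb R^m\times(0,\infty)$. Thus, in the sense of distributions,

$$
\sum_j\frac{\partial(v_jz_j)}{\partial z_j}=\hat\gamma(\hat\lambda)-1. \tag{D.1}
$$

Fix the signs of the $z_j$ and use the coordinates $(\boldsymbol u,S)$. For $\mathcal A\subset\{1,\dots,m\}$, let $\Omega_{\mathcal A}$ be the open set on which $u_j>\hat\lambda$ for $j\in\mathcal A$ and $u_j<\hat\lambda$ for $j\notin\mathcal A$. The union of these sets is dense, because ties form a null set.

On $\Omega_{\mathcal A}$, equation (D.1) becomes $\sum_{j\in\mathcal A}\partial\hat\lambda/\partial u_j=0$. Let $\boldsymbol 1_{\mathcal A}$ be the indicator vector of $\mathcal A$. By continuity, we obtain the following fact.

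(∗) Starting from a point of $\Omega_{\mathcal A}$, the rule keeps its value $h$ along the directions $\pm\boldsymbol 1_{\mathcal A}$ as long as the coordinates in $\mathcal A$ exceed $h$.

We prove by induction on $|\mathcal A|$ that $\hat\lambda$ is locally constant in $\boldsymbol u_{\mathcal A}$ on $\Omega_{\mathcal A}$. By connectedness, this implies that the value $h$ is kept as $\boldsymbol u_{\mathcal A}$ ranges over $(h,\infty)^{\mathcal A}$. The case $|\mathcal A|\le1$ follows from (∗).

Suppose that the assertion holds for smaller sets but fails in an open box contained in $\Omega_{\mathcal A}$. By continuity, it fails on the convex part of the box where some fixed $j\in\mathcal A$ gives the strictly smallest coordinate in $\mathcal A$. By the intermediate value theorem, there are an open interval $\mathcal I\subset(0,\infty)$ and an open set $\mathcal O$ of values of the variables other than $\boldsymbol u_{\mathcal A}$ with the following property. For each $(h,\boldsymbol o)\in\mathcal I\times\mathcal O$, some point of that part has other variables $\boldsymbol o$ and $\hat\lambda=h$.

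Slide such a point along $-\boldsymbol 1_{\mathcal A}$ until $u_j=h$, and call the result $\boldsymbol u^\circ$. By (∗), $\hat\lambda(\boldsymbol u^\circ)=h$. Near $\boldsymbol u^\circ$, every point without ties lies in $\Omega_{\mathcal A}$ or $\Omega_{\mathcal A\setminus\{j\}}$. For small $x>0$, the point $\boldsymbol u^\circ-x\boldsymbol 1_{\mathcal A}$ is not a limit of points of $\Omega_{\mathcal A}$, since (∗) would then give $\hat\lambda(\boldsymbol u^\circ)\le h-x$. Hence $\boldsymbol u^\circ$ is a limit of points of $\Omega_{\mathcal A\setminus\{j\}}$.

By the induction hypothesis and continuity, $\hat\lambda=h$ whenever the other variables equal $\boldsymbol o$, $u_j=h$, and $u_l>h$ for all $l\in\mathcal A\setminus\{j\}$. As $(h,\boldsymbol o)$ varies, these points form an open set of ties. This contradiction completes the induction.

Finally, any point is a limit of points without ties or zero coordinates, and its retained components are eventually retained at those points. Passing to the limit shows that $\hat\lambda$ is censored.

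### E. Proof of Theorem 3

Put $\ell=\log m$ and $H=4\log\ell$, and take $\sigma=1$. Fix $c\in(0,1/2)$, which will tend to zero after $m\to\infty$. Positive constants depending only on $c$ are denoted by $c'$.

#### E.1. Lower Bound

Let $K=\lceil(1+c)\ell/(2\log\ell)\rceil$ and $x_1=2(1+c)K$.

*A signed measure.* Let $L_i$ be the Laguerre polynomials, and put $\mathcal L_i(x)=e^{-x}L_i(2x)$. The functions $\mathcal L_0,\dots,\mathcal L_{K-1}$ are orthonormal for $2\,dx$ on $(0,\infty)$ and have the same span as $p_0,\dots,p_{K-1}$. Hence $\omega(dx)=2\sum_{i<K}\mathcal L_i(x_1)\mathcal L_i(x)\,dx$ satisfies

$$
\int p_N\,d\omega=p_N(x_1)\qquad(N<K). \tag{E.1}
$$

The generating function is $\sum_i\mathcal L_i(x)s^i=(1-s)^{-1}\exp\{-x(1+s)/(1-s)\}$. Cauchy's estimate on $|s|=e^{-2y}$ gives

$$
|\mathcal L_i(x)|\le(1-e^{-2y})^{-1}\exp(2Ky-x\tanh y)\qquad(i<K,\ y>0).
$$

Taking $y=1/K$ gives $\int|\mathcal L_i|\le CK^2$. Taking a fixed $y$ with $(1+c)\tanh y>y$ shows that $\mathcal L_i(x_1)$ is exponentially small in $K$. Thus $\omega=\omega^+-\omega^-$ has total variation at most $e^{-c'K}$ for large $m$.

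*Two priors.* Under prior $i\in\{0,1\}$, let the $\zeta_j$ be independent and symmetric, with $\zeta_j^2/2\sim G_i$. Here

$$
G_0=c\delta_0+(1-2c)\omega^++\rho_0\delta_m,\qquad
G_1=c\delta_0+(1-2c)(\delta_{x_1}+\omega^-)+\rho_1\delta_m,
$$

where $\delta_x$ is a point mass and $\rho_0,\rho_1$ make the total masses one. Both $\rho_i$ exceed $c/2$ for large $m$.

By (E.1), the weights $\int p_N\,dG_i$ differ by at most $p_N(m)$ when $N<K$. Since $a_N\ge N!$, the two marginal densities of $u_j$ differ on $(0,H]$ by at most $\xi f_0$, where

$$
\xi=2H^K/K!+Ke^{-m}(mH)^K=m^{-(1+c)/2+o(1)}.
$$

Both densities are at least $cf_0$, and both give mass at least $c/4$ to $(H,\infty)$. The $\chi^2$ divergence between the two laws of $\min(u_j,H)$ is therefore at most $5\xi^2/c=o(1/m)$. So the joint laws of these $m$ variables have total variation distance $o(1)$.

For a censored rule, $\bar\lambda=\min(\hat\lambda,H)$ is almost surely a function of these variables, the signs, and $s_0^2$. The signs and $s_0^2$ are independent of $\boldsymbol u$ and have the same law under both priors. Hence the two laws of $\bar\lambda$ also have total variation distance $o(1)$.

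*The two risk curves.* Let $r_i(h)=E_iU(h)/m$, where $E_i$ includes the average over prior $i$. For $h\le H$, the summands on the right side of (2.1) are bounded by $H+3$ in absolute value. When $\zeta_j^2/2=x_1$, we have $u_j=2x_1\{1+O(K^{-1/4})\}$ outside an event of probability $2e^{-\sqrt K/2}$. When $\zeta_j^2/2=m$, the summand has mean $1+O(H^2/m)$. Put $\kappa=(1-2c)/(2x_1)$. Uniformly on $[0,H]$,

$$
r_0=cr_*+1-c+o(1/K),\qquad r_1=r_0+\kappa w+o(1/K). \tag{E.2}
$$

For $h>H$, a termwise comparison in (2.1) gives $U(h)\ge U(H)-4\#\{j:H<u_j<H+4\}$. The expected count is $o(m/K)$ under both priors. Lemma 2 remains valid under each prior, since its proof uses only the independence of the $u_j$. By Theorem 1, the average regret under prior $i$ is therefore at least

$$
mE_i\bar r_i(\bar\lambda)-o(m/K),\qquad\text{where }\ \bar r_i=r_i-\min_{[0,H]}r_i\ge0 .
$$

Give the priors the weights $1-1/e$ and $1/e$, and integrate over the common part of the two laws of $\bar\lambda$. This yields

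$$
\frac1m\sup\mathrm{Reg}(\hat\lambda)\ge\{1-o(1)\}\min_{[0,H]}\Big\{\Big(1-\frac1e\Big)\bar r_0+\frac1e\bar r_1\Big\}-o(1/K). \tag{E.3}
$$

*Evaluation.* Let $g(x)=\inf_h\{cr_*(h)+xw(h)\}$. For small $x>0$, the minimizer $h_x$ solves $cD(h_x)=x$. Since $D(h)$ is asymptotic to a constant times $h^{-5/2}e^{-h/2}$, we have $h_x\sim2\log(1/x)$ and $h_{x/e}-h_x\to2$ as $x\to0$. Also $g(0+)=0$ and $g'(x)=w(h_x)$.

We have $h_\kappa<H$ for large $m$, and $r_*(H)=o(1/K)$. By (E.2), the minimum in (E.3) is, up to $o(1/K)$, at least

$$
g(\kappa/e)-\frac{g(\kappa)}e=\frac1e\int_0^\kappa\{w(h_{x/e})-w(h_x)\}\,dx\sim\frac8e\,\kappa\log\frac1\kappa .
$$

The last expression is asymptotic to $(4/e)(1-2c)(1+c)^{-2}(\log\ell)^2/\ell$. Letting $c\to0$ proves the lower bound.

#### E.2. Upper Bound

*Estimating the weights from small components.* Fix an integer $K\ge1$ and $h_0\in(0,1]$. For $N\le K$, let $\Pi_N$ be the polynomial of degree at most $2K$ such that $\int_0^1\Pi_N(s)s^i\,ds=I(i=N)$ for $i\le2K$.

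In terms of the Legendre polynomials $P_i$ on $[0,1]$, we have $\Pi_N=\sum_{i\le2K}(2i+1)b_{iN}P_i$, where $b_{iN}$ is the coefficient of $s^N$ in $P_i$. Since $|b_{iN}|=\binom iN\binom{i+N}N\le8^i$ and $|P_i|\le1$, we get $|\Pi_N|\le C^K$ on $[0,1]$. Define

$$
\hat\pi_N=\frac{a_N}{mh_0^{N+1}}\sum_{u_j\le h_0}\frac{\Pi_N(u_j/h_0)}{f_0(u_j)}.
$$

Its bias comes only from the terms $\pi_if_i$ with $i>2K$, and is at most $C^Ka_K/a_{2K}\le C^KK^{-K}$ in absolute value. It is an average of $m$ independent variables bounded by $C^K(K/h_0)^{K+1}$. Hence

$$
E|\hat\pi_N-\pi_N|\le C^K\{K^{-K}+(K/h_0)^{K+1}m^{-1/2}\}.
$$

From now on, let $K=\lfloor(1-c)\ell/(2\log\ell)\rfloor$ and $\kappa=1/(4K)$. Let $\hat\pi_N$ use this $K$ and $h_0=1$. Let $\hat\pi_N'$ use $K'=\lfloor K/4\rfloor$ and $h_0=\ell^{-2}$. By Markov's inequality, all these estimators have error at most $m^{-c'}$ outside an event of probability $m^{-c'}$. This event is negligible because $0\le r\le H+3$ on $[0,H]$, so we work on its complement. All the estimates below are uniform in $\boldsymbol\zeta$.

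*Estimating the remaining weights.* For $N\ge1$, we have $\int_0^\infty f_N(u)u^{-1}du=1/(2N-1)$. Hence, uniformly on $(0,H]$,

$$
\Delta=\sum_{N\le K}\pi_N\Delta_N+B+O(H^K/K!),\qquad B=\sum_{N>K}\frac{\pi_N}{2N-1}. \tag{E.4}
$$

The same holds with $K'$ in place of $K$.

Put $\psi(x)=\min\{x/2,1/(2x)\}$ and $\psi_1=(\psi-1/4)_+$. The function $\psi$ is uniformly continuous and vanishes at infinity. Chebyshev's inequality for Poisson variables therefore gives

$$
KB+\sum_{N\le K}\psi(N/K)\pi_N=\frac1m\sum_j\psi\Big(\frac{\zeta_j^2}{2K}\Big)+o(1). \tag{E.5}
$$

We use the following theorem (Lubinsky & Saff, 1988; Saff & Totik, 1997, chap. VI). Every continuous function on $\mathbb R$ that vanishes outside $(-1,1)$ is the uniform limit on $\mathbb R$ of a sequence $e^{-iy^2}\mathcal P_i(y)$, where $\mathcal P_i$ is a polynomial of degree at most $i$.

Apply it to $\psi_1(2y^2)$ with $i=2K$, and take even parts. We obtain a polynomial $\mathcal P$ of degree at most $K$ such that $e^{-Kx}\mathcal P(x)=\psi_1(x)+o(1)$ uniformly on $[0,\infty)$. Its coefficients are $\int_0^1\Pi_N\mathcal P$, so they are bounded by $C^K$. Consequently, there are constants $|c_N|\le C^K$ with

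$$
\sum_{N\le K}c_Np_N(x)=\psi_1(x/K)+o(1)\qquad\text{uniformly in }x\ge0 .
$$

Define

$$
B_0=\frac1K\Big[\sum_{N\le K}\{c_N-\psi(N/K)\}\pi_N\Big]_+,\qquad
\Gamma=\sum_{N\le K}\pi_N\Delta_N+B_0 .
$$

Since $0\le\psi-\psi_1\le1/4$ and $B\ge0$, equations (E.4) and (E.5) give

$$
-o(\kappa)\le\Delta-\Gamma\le\kappa+o(\kappa)\qquad\text{on }(0,H]. \tag{E.6}
$$

*The rule.* On $[1,H]$, let $\hat\Gamma$ be $\Gamma$ with $\hat\pi_N$ in place of $\pi_N$. On $[\ell^{-2},1)$, let $\hat\Gamma=\sum_{N\le K'}\hat\pi_N'\Delta_N$. We have $C^K=m^{o(1)}$, and $|\Delta_N|\le C\ell$ on these intervals. Hence $\hat\Gamma=\Gamma+o(\kappa)$ on $[1,H]$ and $\hat\Gamma=\Delta+O(\kappa)$ on $[\ell^{-2},1)$.

Let $\hat\lambda_1$ be the first $h\in[\ell^{-2},H]$ with $\hat\Gamma(h)\ge-\kappa/e$, or $H$ if there is none. This rule is censored, because $\hat\Gamma(h)$ uses only components with $u_j\le h$. Since $\Gamma\ge-D$, we have $\hat\lambda_1\le\{2+o(1)\}\log K<H$.

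If $\hat\lambda_1\le1$, then $\Delta\le C\kappa$ on $[\ell^{-2},\hat\lambda_1)$ and $\Delta(\hat\lambda_1)\ge-C\kappa$. Lemma 1 (3) and (4) give $r(\hat\lambda_1)-\inf r=O(\kappa)$.

If $\hat\lambda_1>1$, continuity gives $\Gamma(\hat\lambda_1)=-\{1+o(1)\}\kappa/e$. For $h\ge\hat\lambda_1$, inequality (E.6) and Lemma 1 (3) give

$$
r(\hat\lambda_1)-r(h)\le\{4/e+o(1)\}\kappa(\hat\lambda_1+3).
$$

For $0\le x<\hat\lambda_1$, Lemma 1 (1) gives $\Gamma(\hat\lambda_1-x)\le e^{x/2}\Gamma(\hat\lambda_1)$. Thus, for $h<\hat\lambda_1$, equations (2.2) and (E.6) give

$$
r(\hat\lambda_1)-r(h)\le2(1+\hat\lambda_1)\kappa\Big\{\int_0^2(1-e^{x/2-1})\,dx+o(1)\Big\}
=\{4/e+o(1)\}\kappa(1+\hat\lambda_1).
$$

In every case,

$$
r(\hat\lambda_1)-\inf r\le\Big\{\frac8e+o(1)\Big\}\kappa\log K
=\Big\{\frac4{e(1-c)}+o(1)\Big\}\frac{(\log\ell)^2}{\ell}.
$$

When $\nu\ge\ell^3$, the additional terms in Lemma 3 are $O(m/\ell)$. Letting $c\to0$ completes the proof.

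### F. Proof of Theorem 4

For $0\le s\le1$ and $\tau>0$, put

$$
A(s,\tau)=\frac{W(\tau)-W(s\tau)}{\tau f_0(\tau)}=\int_s^1\frac{1+\tau x}{2\sqrt x}\,e^{\tau(1-x)/2}\,dx .
$$

This function is nonincreasing in $s$ and nondecreasing in $\tau$. Moreover,

$$
A(s,\tau)\le e^{1/2}(1+\tau)(1-s)<4\qquad\text{if }\tau(1-s)\le1. \tag{F.1}
$$

Equation (4.1) can be written as

$$
A(\alpha/\bar t,\bar t)\Big\{\eta\bar t+\frac1m\sum_{j>b}\frac{\bar t}{\bar t+t_j-t_b}\Big\}=\frac{b-a}m .
$$

The left side increases strictly and continuously from 0 to $\infty$ on $\bar t>\alpha$, so Step 2 is well defined. The search terminates because $\alpha\le t_m$ throughout. The first iteration has $T_*=0$, so $\alpha>0$ in all later iterations.

#### F.1. Impartiality

Fix $h>0$ and put $i=\#\{j:u_j\le h\}$. We may assume that $i<m$. Shift the $u_j>h$ by a common constant, keeping them above $h$, and compare the two runs of the search.

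While $\alpha\le h$ and $b>i$, Steps 2 and 3 use only $t_1,\dots,t_a$ and the differences $t_j-t_b$ $(j>b)$ to make their decision. These are the same in both runs, and neither run stops. An update of $\alpha$ either gives the same value in both runs or takes both above $h$.

Thus the runs agree until both have $\alpha>h$, or both have $b=i$. In the first case both outputs exceed $h$. In the second case neither does. Hence $\hat\lambda_1$ is impartial.

#### F.2. A Comparison Principle

Let $Q$ be a nondecreasing function on $[0,1]$ with $Q(0)=0$ and $Q>0$ elsewhere. We say that $(q,\tau)$ is *on the graph* of $Q$ if $\tau>0$ and $Q(q)\le\tau\le Q(q+)$, where $Q(1+)=\infty$. For such a point, define

$$
J_Q(q)=\eta+\int_q^1\frac{dx}{Q(x)},
$$

$$
T(Q;q,\tau)=\sup_{0\le q'\le q}\big\{\tau J_Q(q)\,A(Q(q')/\tau,\tau)-(q-q')\big\}.
$$

From now on, $Q(q)=t_{\lceil mq\rceil}$ is the empirical quantile function.

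Consider an iteration with $\alpha>0$. Define $\tilde Q=Q$ on $[0,a/m]$ and $\tilde Q=Q-t_b+\bar t$ on $[b/m,1]$. On $(a/m,b/m]$, define it by

$$
\phi\{W(\tilde Q(q))-W(\alpha)\}=q-a/m .
$$

By (4.1), the definitions agree at $b/m$, and $J_{\tilde Q}(b/m)=\phi f_0(\bar t)$. Since $W'(t)/t=-f_0'(t)$, we have $J_{\tilde Q}(q)=\phi f_0(\tau)$ at every point on the graph of $\tilde Q$ with $a/m\le q\le b/m$ and $\alpha\le\tau\le\bar t$. Substitution shows that, at all these points,

$$
T(\tilde Q;q,\tau)=T_* . \tag{F.2}
$$

We now compare $Q$ and $\tilde Q$ by scaling one until it touches the other, as in the sliding method of Berestycki and Nirenberg (1991). Let $(Q_1,Q_2)$ be $(Q,\tilde Q)$ in either order. Put $\rho=\max\{1,\sup_{q>0}Q_1(q)/Q_2(q)\}$, which is finite because $\alpha>0$.

If $\rho=1$, take $q=a/m$ and $\tau_1=\tau_2=\alpha$. If $\rho>1$, the supremum is approached within $(a/m,b/m]$, because the functions agree to the left of this interval and differ by a constant to its right. In that case, take limits $q,\tau_1,\tau_2$ of the argument and the two functions along a monotone maximizing sequence.

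In both cases, $(q,\tau_l)$ is on the graph of $Q_l$, with $\alpha\le\tau_l\le Q_l(b/m)$ and $\tau_1=\rho\tau_2$. Thus $\tau_1\ge\tau_2$, and $Q_1/\tau_1\le Q_2/\tau_2$ everywhere. It follows that $\tau_1J_{Q_1}(q)\ge\tau_2J_{Q_2}(q)$. The monotonicity of $A$ then gives

$$
T(Q_1;q,\tau_1)\ge T(Q_2;q,\tau_2). \tag{F.3}
$$

Say that $\tau$ *passes* if $T(Q;q,\tau)\le10\epsilon$ at some point $(q,\tau)$ on the graph of $Q$. Say that it *fails* if $T(Q;q,\tau)>10\epsilon$ at some such point. By (F.2) and (F.3), the following holds at every iteration except the first.

(∗∗) If $\alpha$ is increased, some $\tau\in[\alpha,t_b]$ passes. If $b$ is decreased, some $\tau\in[\alpha,t_b]$ fails.

If $\tau$ passes, the choice $q'=0$ gives $\eta W(\tau)/f_0(\tau)\le1+10\epsilon$, and so $\tau\le\log m+C$. Therefore $\hat\lambda_1\le H$ for all data, where $H=\log m+C\ge1$. The number of iterations is at most $mH+2m$.

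#### F.3. Passing and Failing Points

Take $\sigma=1$, and suppose that $\|\hat F-F\|_\infty\le\epsilon$. A point on the graph of $Q$ satisfies $\hat F(\tau-)\le q\le\hat F(\tau)$ and $J_Q(q)-\eta=\int_\tau^\infty\{\hat F(t)-q\}t^{-2}dt$. Hence

$$
|q-F(\tau)|\le\epsilon,\qquad|J_Q(q)-\eta-J(\tau)|\le2\epsilon/\tau. \tag{F.4}
$$

*If $\tau$ fails, then $\Delta(\tau)\ge-42\epsilon$.* We may assume that $\Delta(\tau)<0$. By (F.4), there is an $h=Q(q')\le\tau$ with

$$
\tau J_Q(q)A(h/\tau,\tau)>F(\tau)-F(h)+8\epsilon .
$$

By Lemma 1 (2), $f/W'$ is nonincreasing on $(0,\tau]$. Hence $F(\tau)-F(h)\ge2f(\tau)\tau A(h/\tau,\tau)/(1+\tau)$, and so

$$
\{\Delta(\tau)+\eta+2\epsilon/\tau\}\,\tau A(h/\tau,\tau)>8\epsilon .
$$

If $\tau\le1$, then (F.1) gives $\Delta(\tau)>-\eta$. If $\tau>1$, positivity of the first factor gives $\Delta(\tau)>-\eta-2\epsilon$.

*If $\tau$ passes, then $\int_0^\tau(r')_+\le80\epsilon$.* By Lemma 1 (1), there is a $\lambda_0\in[0,\infty]$ such that $\Delta<0$ below $\lambda_0$ and $\Delta\ge0$ above it. We may assume that $\tau>\lambda_0$. Put $h=\max(\lambda_0,\tau-1)$ and $q'=\hat F(h)$, so that $q'\le q$ and $Q(q')\le h$. From (F.1) and (F.4),

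$$
\frac{J(\tau)+\eta}{f_0(\tau)}\{W(\tau)-W(h)\}\le F(\tau)-F(h)+20\epsilon .
$$

Since $(J/f_0)'=(1+t)\Delta/(2tf_0)$, the function $(J+\eta)/f_0$ is nondecreasing on $(h,\tau]$. Therefore

$$
\int_h^\tau\frac{1+t}2\{\Delta(t)+\eta\}\,dt\le20\epsilon .
$$

Because $\eta=40\epsilon$, this excludes $\tau-h=1$. Thus $h=\lambda_0$, and (2.2) proves the assertion.

#### F.4. The Regret

We remain on the event $\|\hat F-F\|_\infty\le\epsilon$.

Apply (∗∗) to the last increase of $\alpha$. Either $\hat\lambda_1\le1/m$, or some $\tau\ge\hat\lambda_1-1/m$ passes. By Section F.3 and Lemma 1 (4),

$$
r(\hat\lambda_1)-r(h)\le80\epsilon+Cm^{-1/2}\qquad(h\le\hat\lambda_1).
$$

Now let $b$ denote its final value, so that $\hat\lambda_1\ge t_b$. If $b<m$, applying (∗∗) to the last decrease gives a failing point $\tau\le t_{b+1}$. If $b=m$, put $\tau=\infty$. In both cases, let $\tau^*=\min\{H,\max(\hat\lambda_1,\tau)\}$.

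No observation lies in $(\hat\lambda_1,\tau^*)$, so $F(\tau^*)-F(\hat\lambda_1)\le2\epsilon$. Also $\Delta(\tau^*)\ge-C\epsilon$. This follows from Section F.3 and Lemma 1 (3) if $\tau^*\ge\tau$, and from $\Delta(H)\ge-D(H)$ otherwise. Lemma 1 (3) and (4) now give

$$
r(\hat\lambda_1)-r(h)\le8\epsilon+C\epsilon(H+3)\qquad(h\ge\hat\lambda_1).
$$

The event $\|\hat F-F\|_\infty>\epsilon$ has probability at most $2/m$, and $r(\hat\lambda_1)\le H+3$ always holds. Hence $Er(\hat\lambda_1)-\inf r\le C\epsilon\log m$ for all $\boldsymbol\zeta$. Theorem 1 and Lemma 3 complete the proof.
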